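# Explicit Action Sampling Probabilities for RLSVI That Are as Good as the Implicit Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

A trial that deploys online Reinforcement Learning (RL) needs the algorithm's Action Sampling Probabilities (ASPs) for its later analyses. Randomized Least Squares Value Iteration (RLSVI) defines its ASPs only implicitly. We show that they cannot be approximated efficiently, but that they can be replaced.

Our method, RLSVI-DF (Defensive Forecasting), applies to any algorithm that draws one policy per episode, in any MDP with linear transitions. It computes exact, strictly positive ASPs in polynomial time. They nearly reproduce the original state-action distribution. For every target policy, their single-decision importance weights have second moment at most $1+O(\varepsilon)$ times that under the *true* implicit ASPs, up to a vanishing term. Using them in about half of the episodes multiplies the original regret by at most $2+2\varepsilon$ on every instance, up to a polylogarithmic term.

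Conversely, under the quadratic residuosity assumption, there are tabular MDPs in which no polynomial-time method estimates RLSVI's ASPs appreciably better than the constant $1/2$. In the same MDPs, every efficient method that reproduces RLSVI's trajectories has degenerate ASPs at a step where the true ASP is nearly $1/2$.

## 1 Introduction

In a digital health trial, the randomness of an RL algorithm serves two purposes. It drives exploration, and it is the randomization on which the after-study analysis rests. A standard analysis estimates excursion effects (Boruvka et al., 2018): the mean of an outcome $Y_h$ had a target policy $\pi$ made the decision at step $h$. Its basic term is the importance sampling (IS) estimator

$$\xi=\frac{\pi(A_h\mid S_h)}{\pi_b(A_h\mid \text{past},S_h)}\,Y_h, \tag{1}$$

where $\pi_b$ is the ASP of the deployed algorithm. The analyst needs $\pi_b$ to be known exactly and $\xi$ to have a small second moment.

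RLSVI (Osband et al., 2016) draws a random value function and follows it for a whole episode. Earlier actions reveal information about the draw, so the ASP is an integral against a complicated posterior. Xu, Yan & Murphy (2024) identified this problem and proposed RLSVI-IS, which samples actions from a particle approximation of the integral. Their error bound can require exponentially many particles in the horizon. They asked about the effect on regret, about keeping the ASPs away from zero, and about better methods of approximation.

Other algorithms have explicit ASPs by design, in bandits (Bian & Jun, 2022; Balagopalan & Jun, 2025) and in tabular MDPs (Tarbouriech et al., 2023). Each has its own regret bound and does not inherit the performance of a given algorithm. A recent trial design uses the clipped vote of an RLSVI ensemble (Liu et al., 2026). In general, voting can lose the coordination between steps (Appendix A), and constant clipping causes linear regret. To our knowledge, no earlier efficient method preserves both the regret of a given algorithm and the precision that its implicit ASPs would provide.

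**Our contribution.** We give up on imitating RLSVI's trajectories and imitate its state-action distribution.

- RLSVI-DF has explicit ASPs that nearly match this distribution and are essentially as good for (1) as the implicit ASPs, for every target policy (Theorem 1). Its cost is polynomial in the horizon and the dimension, and does not depend on the number of states.
- Its regret is within a constant factor of the original algorithm's regret on the same instance, up to a polylogarithmic term (Theorem 2).
- Under a standard cryptographic assumption, one can neither approximate the implicit ASPs after the study nor obtain nondegenerate ASPs while keeping RLSVI's trajectories (Theorem 3).

## 2 Problem Formulation

We consider an episodic MDP with a countable state space $\mathcal S$, an action space $\mathcal A$ of size $K\ge2$, horizon $H$, and rewards $R_h(s,a)\in[0,1]$. We are given features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$. Put $X_h=\phi(S_{h-1},A_{h-1})$, and let $X_1$ be a fixed unit vector. Transitions are linear (Jin et al., 2020):

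$$\mathbb P(S_h=s\mid\text{past})=\langle X_h,\mu_h(s)\rangle,\qquad \sum_s\|\mu_h(s)\|\le L. \tag{2}$$

Both $\mu_h$ and $L$ are unknown. Tabular MDPs satisfy (2) with $L\le d$. Rewards need not be linear. Throughout, $O(\cdot)$ hides absolute constants.

### 2.1 Randomized Least Squares Value Iteration

A *plan* $\theta$ specifies an action $\theta_h(s)$ for every step and state. A *base algorithm* maps its data $\mathcal D_i$ to a distribution $\rho_i$ of plans, draws a plan, and follows it during episode $i$. We assume only that plans can be drawn and evaluated.

RLSVI is the main example. For $h=H,\dots,1$, it runs a Bayesian linear regression of the reward plus the sampled next-step value on $\phi$, and draws the step-$h$ coefficients from the Gaussian posterior. Its plan is greedy for these coefficients.

**Implicit ASPs.** Let $O_h=(S_1,A_1,\dots,S_{h-1},A_{h-1})$. The state $S_h$ is independent of the plan given $O_h$. Hence the ASP of a plan distribution $\rho$ is

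$$p_h(a\mid O_h,s)=\mathbb P(\theta_h(s)=a\mid O_h).$$

**Criteria.** For a behavior policy with ASPs $\pi_b$, define

$$\nu_h(s,a)=\mathbb P(S_h=s,A_h=a),\qquad W_h(s,a)=\mathbb E\left[\frac{\mathbb 1\{S_h=s\}}{\pi_b(a\mid O_h,s)}\right].$$

We use $0/0=0\cdot\infty=0$. Write $\nu_h(g)=\sum_{s,a}g(s,a)\nu_h(s,a)$, and likewise $W_h(g)$. A superscript names the behavior policy.

Suppose $|Y_h|\le1$ has conditional second moment $m(S_h,A_h)$, and $\pi_b>0$ wherever $\pi>0$. Then $\mathbb E\xi^2=W_h(\pi^2m)$. So a bound on $W_h(g)$ for all $0\le g\le1$ covers all target policies and all such outcomes. The expected regret of one episode is

$$\mathrm{Reg}=\sum_{h=1}^H\nu_h(\mathrm{gap}_h),\qquad \mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)\in[0,H]. \tag{3}$$

## 3 RLSVI-DF

Suppose we have stored $n$ independent episodes of $\rho$, with plans $\theta^{(k)}$ and features $X_h^{(k)}$. When a new episode reaches state $s$ at step $h$, we ask each stored plan what it would have done at $s$. We then learn to forecast these answers from the *previous-step* features. By (2), the probability of arriving at $s$ is linear in those features. A forecast that passes linear tests is therefore correct on average over arrivals at $s$, even if $s$ has never been seen.

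**The forecaster.** We use defensive forecasting (Vovk et al., 2005) with two kinds of tests. Those with index $j=0$ match action frequencies. Those with $j=2$ match squared importance weights. Fix $\varepsilon\in(0,1/5]$ and put

$$\gamma_0=\frac{\varepsilon}{2Kn},\quad \iota=\log\frac1{\gamma_0},\quad \Psi=21Kd\iota,\quad \eta=\frac{\varepsilon}{\sqrt\Psi},\quad \lambda=\frac{16K^4}{\eta^2\varepsilon^4},\quad B=\frac{K^3d^2\iota^2}{\varepsilon^3}.$$

**Algorithm 1** Forecaster

**Input:** pairs $(x_k,y_k)_{k=1}^n$ with $\|x_k\|\le1$ and $y_k\in\mathcal A$.

Set $Z_{a,j}=0\in\mathbb R^d$ and $\Lambda_{a,j}=\lambda I_d$ for $a\in\mathcal A$ and $j\in\{0,2\}$. For $k=1,\dots,n$:

1. Define a distribution $Q_k(\cdot\mid x)$ for any $\|x\|\le1$ as follows. Put
$$\gamma_a=\max\Big\{\gamma_0,\big(\|x\|_{\Lambda_{a,2}^{-1}}/\eta\big)^{1/2}\Big\},\qquad c_a(q)=\sum_{j\in\{0,2\}}q_a^{-j}Z_{a,j}^\top\Lambda_{a,j}^{-1}x.$$
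Start from the uniform $q$. While some pair $(a,a')$ has $q_a>2\gamma_a$ and $c_{a'}(q)>c_a(q)+1/n$, take the first such pair and move mass $\gamma_0^3/(4n)$ from $a$ to $a'$. The final $q$ is $Q_k(\cdot\mid x)$.
2. Compute $q$ and $\gamma$ at $x=x_k$. Put $I=\{a:q_a\le2\gamma_a\}$, $\Gamma_k=\sum_{a\in I}q_a$, and
$$v_a=(1-\Gamma_k)\mathbb 1\{a=y_k\}+q_a\mathbb 1\{a\in I\}.$$
3. For all $a,j$, add $(v_a-q_a)q_a^{-j}x_k$ to $Z_{a,j}$, and add $(v_a+q_a)q_a^{-2j}x_kx_k^\top$ to $\Lambda_{a,j}$.

The threshold $\gamma_a$ is an adaptive clipping level. It permits a small probability only in directions where there are enough data to justify one.

**Proposition 1 (Calibration).** *Algorithm 1, and each evaluation of $Q_k$, take $\mathrm{poly}(n,d,K,1/\varepsilon)$ arithmetic operations, and $Q_k\ge\gamma_0$. Fix any input, an action $a$, and a unit vector $u$ with $w_k:=\langle u,x_k\rangle\ge0$ for all $k$. Put $e_k=\mathbb 1\{y_k=a\}$, $q_k=Q_k(a\mid x_k)$ and $T=\sum_kw_k/q_k$. Then*

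$$\Big|\sum_kw_k(e_k-q_k)\Big|\le\Big(\Psi\sum_kw_k(e_k+q_k)\Big)^{1/2}+O(B), \tag{4}$$

$$\sum_k w_ke_k/q_k^2\le(1+5\varepsilon)T+O(B), \tag{5}$$

$$\langle u,x\rangle/Q_k(a\mid x)^2\le T+O(B)\quad\text{for all }k\text{ and }\|x\|\le1. \tag{6}$$

**Calculation of the ASPs.** In state $s$ at step $h$, run Algorithm 1 on $(X_h^{(k)},\theta_h^{(k)}(s))_{k=1}^n$ and draw the action from

$$q_h(a\mid X_h,s)=\frac1n\sum_{k=1}^nQ_k(a\mid X_h). \tag{7}$$

This is a deterministic function of logged quantities. It is positive, and it is exactly the probability with which the action is drawn. Thus (1) is unbiased even when (2) or the Markov property fails.

**Algorithm 2** RLSVI-DF with ratio $r>0$

For epochs $\ell=0,1,2,\dots$:

1. *Learning.* Continue the base algorithm for $2^\ell$ episodes. It sees only learning episodes.
2. *Replay.* Run and store $n=\lceil\varepsilon2^\ell\rceil$ episodes. In each, pick a learning episode $i$ of this epoch uniformly and follow a fresh plan from $\rho_i$.
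3. *Explicit randomization.* Run $\lceil r2^\ell\rceil$ episodes with the ASPs (7).

## 4 Regret and Variance Analysis

We first compare (7) with a fixed plan distribution. For a large absolute constant $C$, let

$$\beta=CK^9L^3d^4H^4\iota^4/\varepsilon^9.$$

This depends only polylogarithmically on $n$.

**Theorem 1.** *Assume (2). Let $\rho$ be any distribution of plans, and let $q$ be the policy (7) built from $n$ independent episodes of $\rho$. For every step $h$, every $g:\mathcal S\times\mathcal A\to[0,1]$ and every $\alpha\in(0,1]$,*

$$\mathbb E\sum_{s,a}g(s,a)\,|\nu_h^q(s,a)-\nu_h^\rho(s,a)|\le\alpha\,\nu_h^\rho(g)+\frac{\beta}{\alpha n}, \tag{8}$$

$$\mathbb E\,W_h^q(g)\le(1+9\varepsilon)\,W_h^\rho(g)+\frac\beta n. \tag{9}$$

*The expectations are over the stored episodes.*

The right side of (9) uses the true implicit ASPs, which the method never computes. No lower bound on them is assumed, and the target policy need not be known during the study.

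Bound (8) is a learnable counterpart of the theorem of Derman & Strauch (1966), which matches state-action distributions by a memoryless policy when the transitions are known. Moulin et al. (2025) match the *value* of an arbitrary expert at rate $n^{-1/2}$, under weaker assumptions and without querying its plans. Here the whole distribution is matched, with relative error. Relative error is what makes the additive regret below polylogarithmic.

Bound (9) builds on the idea that calibrated forecasts can be compared with conditional probabilities that they do not estimate (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Noarov & Roth (2026) prove second-order bounds related to (4). The additional difficulty here is that inverse probabilities are unbounded.

**Theorem 2.** *Assume (2). Let $\mathrm{Reg}_0(N)$ be the base algorithm's expected regret over $N$ episodes in the same MDP. Let $N(t)\le t$ count the learning episodes among the first $t$ episodes of RLSVI-DF, and evaluate $\beta$ at $n=t$. The expected regret of these $t$ episodes is at most*

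$$(1+\varepsilon)(1+r)\,\mathrm{Reg}_0(N(t))+\Big(2H+\frac{rH^2\beta}{\varepsilon^2}\Big)(1+\log_2t).$$

*Each explicit episode among them that belongs to epoch $\ell$ satisfies, for all $h$ and $0\le g\le1$,*

$$\mathbb E\,W_h^q(g)\le\frac{1+9\varepsilon}{2^\ell}\sum_{i=2^\ell}^{2^{\ell+1}-1}\mathbb E\,W_h^{\rho_i}(g)+\frac{\beta}{\varepsilon2^\ell}.$$

With $r=1$, every episode of the base algorithm is matched by an explicit episode, with essentially no larger second moment on average. Square-root regret stays square-root, and polylogarithmic regret stays polylogarithmic.

A larger $r$ makes all but an $O(1/r)$ fraction of the episodes explicit. Since $N(t)\le2t/(1+r)+1$, a square-root regret bound then grows by a factor $O(\sqrt{1+r})$ for $t\ge1+r$.

## 5 Hardness of the Implicit ASPs

Xu, Yan & Murphy describe two approaches: approximate the ASPs after running RLSVI, or imitate RLSVI with explicit ASPs. We show that both fail in general, even on data that RLSVI collects itself.

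Let $M$ be a product of two random $\kappa/2$-bit primes, and let $y$ be uniform among the elements of $\mathbb Z_M^*$ with Jacobi symbol $1$. Half of these elements are squares. The *quadratic residuosity assumption* (Goldwasser & Micali, 1984) states that no randomized polynomial-time algorithm distinguishes the squares from the nonsquares with non-negligible advantage.

**Theorem 3.** *Under this assumption, there is a polynomial-time map from $(M,y)$ to a tabular MDP, a step $h^*$ and a number $N=\mathrm{poly}(\kappa)$ with the following properties. The MDP has zero rewards and at most two actions per state. Run RLSVI for $N$ episodes with one-hot features and unit prior and noise variances. Let $i$ be uniform on $\{1,\dots,N\}$, and let $p$ be the implicit ASP of action $1$ at step $h^*$ of episode $i$. As $\kappa\to\infty$:*

*(a) Every polynomial-time estimate $\hat p$ has $\mathbb E|\hat p-p|\ge\frac14-o(1)$, even given $(M,y)$, $i$, all the episodes and all the sampled parameters.*

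*(b) Condition on $y$ being a square. Then $\mathbb E|p-\frac12|=o(1)$. Let any polynomial-time agent play an episode given $(M,y)$ and $\mathcal D_i$. Let $\delta$ be the expected total variation distance between the laws of its episode and of RLSVI's, given these inputs. Let $q$ be its probability of action $1$ at step $h^*$, given its memory just before drawing that action. Then*

$$\mathbb E[q(1-q)]\le\delta+o(1).$$

The constant estimate $1/2$ attains the bound in (a). So variational inference and Markov chain Monte Carlo cannot solve the general problem either.

Part (b) applies to RLSVI-IS with $\delta=0$. Its ASPs are those of an agent that follows one uniformly chosen particle, and that particle is an RLSVI draw. With polynomially many particles, it therefore logs probabilities near $0$ or $1$ at a step where the true ASP is near $1/2$.

The proof shows that tabular RLSVI can sample from any circuit of logarithmic depth. Encoding circuits in dynamic programs goes back to Papadimitriou & Tsitsiklis (1987). Gupta et al. (2024) prove cryptographic hardness of posterior sampling for diffusion models. Part (b) is an instance of the inaccessible entropy of Haitner et al. (2009).

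## 6 Discussion

The statistical value of RLSVI's exploration for estimator (1) can be recovered in polynomial time, although its ASPs cannot. Three limitations remain.

First, $\beta$ is a large polynomial, so the bounds are not informative at the size of current trials. We have not run experiments.

Second, the base algorithm does not learn from the explicit episodes. This allows the guarantee to hold for every base algorithm, and it causes the factor $1+r$.

Third, (9) concerns the weight of one decision. Appendix A treats whole-trajectory weights for deterministic targets. We do not know whether an efficient method can match the implicit ASPs over many steps for every stochastic target.

## A Further Discussions on RLSVI-DF

**Why a vote is not enough.** Let $\rho$ choose "always 0" or "always 1" with equal probability. Let the state record whether the actions so far were all $0$, all $1$, or mixed, and pay a final reward of $1$ when all $H$ actions agree. Then $\rho$ has no regret, while sampling from the vote at each step has regret $1-2^{1-H}$. This is the known failure of resampling at every step (Russo et al., 2018). The dependence on $X_h$ in (7) prevents it.

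**Whole-trajectory weights.** For a deterministic target $\pi$, the learning episodes can be analyzed by geometric resampling (Neu & Bartók, 2016; see also Athey et al., 2026). If episode $i$ agrees with $\pi$, draw plans from $\rho_i$ until one reproduces all its actions. Let $G$ be the number of draws and $P$ the product of the implicit ASPs. Given the trajectory, $G$ has mean $1/P$ and second moment at most $2/P^2$. It can therefore replace the exact weight. The exact weight has mean at most one, so the expected cost is at most one draw per episode.

## B Proofs

### B.1 Proof of Proposition 1

The choice of $\lambda$ gives $\gamma_a\le\varepsilon/(2K)$ and $\lambda^{-1/2}\le\eta$. The loop keeps $q_a\ge\gamma_a$. Thus $\Gamma_k\le\varepsilon$, and the matrices at the start of round $k$ satisfy

$$\|x\|_{\Lambda_{a,j}^{-1}}\le\eta\,Q_k(a\mid x)^j,\qquad j\in\{0,2\},\ \|x\|\le1. \tag{10}$$

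**Potential.** Let $\ell_{k,a,j}=(v_a+q_a)q_a^{-2j}\|x_k\|^2_{\Lambda_{a,j}^{-1}}$, computed before the update in round $k$. By (10), $\ell_{k,a,j}\le2\eta^2\le1$. The update multiplies $\det\Lambda_{a,j}$ by $1+\ell_{k,a,j}$. The usual determinant argument (Abbasi-Yadkori et al., 2011) gives

$$\sum_k\ell_{k,a,j}\le2\sum_k\log(1+\ell_{k,a,j})\le2d\log(1+2n\gamma_0^{-4})\le10d\iota. \tag{11}$$

The stopping rule gives

$$\langle c(q),v-q\rangle=\sum_{a\notin I}q_a\big(c_{y_k}(q)-c_a(q)\big)\le1/n.$$

Let $\Phi=\sum_{a,j}\|Z_{a,j}\|^2_{\Lambda_{a,j}^{-1}}$. The matrices only increase, and $(v_a-q_a)^2\le v_a+q_a$. Expanding the squares shows that round $k$ raises $\Phi$ by at most $2/n+\sum_{a,j}\ell_{k,a,j}$. Hence, after any number of rounds,

$$\Phi\le2+20Kd\iota\le\Psi. \tag{12}$$

**Running time.** Put $b_{a,j}=Z_{a,j}^\top\Lambda_{a,j}^{-1}x$. By (12) for the completed rounds, $|b_{a,j}|\le\sqrt{\Psi/\lambda}\le1$. The vector $c(q)$ is the gradient of $F(q)=\sum_a(b_{a,0}q_a-b_{a,2}/q_a)$.

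On $\{q\ge\gamma_0\}$ we have $|F|\le1+K/\gamma_0$, and the second derivative along a transfer is at most $4/\gamma_0^3$ in absolute value. Each transfer therefore raises $F$ by at least $\gamma_0^3/(8n^2)$. The loop stops after $O(Kn^2/\gamma_0^4)$ transfers.

**Clipped mass.** Let $a\in I$. If $\gamma_a=\gamma_0$, then $q_a\le2\gamma_0$. Otherwise $\ell_{k,a,2}\ge q_a^{-3}\eta^2\gamma_a^4\ge\eta^2q_a/16$. By (11),

$$\sum_k\Gamma_k\le2nK\gamma_0+160Kd\iota/\eta^2=O(B). \tag{13}$$

**The three inequalities.** Fix $a$ and $u$, and write $v_k$ for $v_a$ in round $k$. Then $|v_k-e_k|\le\Gamma_k$ and $v_k\ge(1-\varepsilon)e_k$. Using the final $Z$ and $\Lambda$, define

$$E_j=\langle u,Z_{a,j}\rangle=\sum_k\frac{w_k(v_k-q_k)}{q_k^j},\qquad R_j^2=u^\top\Lambda_{a,j}u=\lambda+\sum_k\frac{w_k^2(v_k+q_k)}{q_k^{2j}}.$$

By (12) and Cauchy–Schwarz, $|E_j|\le\sqrt\Psi R_j$. For $j=0$, combine this with $w_k\le1$, (13), $\Psi=O(B)$ and $\sqrt{\Psi\lambda}=O(B)$. This proves (4).

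For $j=2$, (10) and the monotonicity of $\Lambda_{a,2}$ give

$$\langle u,x\rangle/Q_k(a\mid x)^2\le\eta R_2\quad\text{for all }k,x. \tag{14}$$

Consequently,

$$R_2^2\le\lambda+\eta R_2\sum_k\frac{w_k(v_k+q_k)}{q_k^2}=\lambda+\eta R_2(E_2+2T).$$

Divide by $R_2\ge\sqrt\lambda$ and use $\eta|E_2|\le\varepsilon R_2$. This yields $R_2\le2\sqrt\lambda+3\eta T$. Substituting into (14) proves (6).

It also gives $E_2\le3\varepsilon T+O(B)$. Therefore

$$(1-\varepsilon)\sum_kw_ke_k/q_k^2\le T+E_2\le(1+3\varepsilon)T+O(B),$$

which proves (5) because $\varepsilon\le1/5$. ∎

### B.2 Proof of Theorem 1

Fix $(h,s,a)$ with $\mu_h(s)\ne0$; other states are never reached. Let $w(x)=\langle x,\mu_h(s)\rangle/\|\mu_h(s)\|$. By (2), $w\in[0,1]$ on all possible values of $X_h$. The pairs $(x_k,y_k)=(X_h^{(k)},\theta_h^{(k)}(s))$ are i.i.d., and Proposition 1 applies with $w_k=w(x_k)$.

Write $\bar Q(x)=n^{-1}\sum_kQ_k(a\mid x)$. Let $\mathbb E_X$ average over an independent copy $X$ of $x_1$.

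**Step 1: frequencies.** Put $m=\mathbb E[w_1e_1]$ and $\hat m=\mathbb E_X[w(X)\bar Q(X)]$. Since $S_h$ is independent of the plan given $O_h$,

$$\nu_h^\rho(s,a)=\|\mu_h(s)\|\,m.$$

Let $\alpha_0=\alpha/(20H)$. For adapted $f_k\in[0,1]$ with conditional means $\bar f_k$, convexity shows that $\exp(\sigma\sum f_k-(e^\sigma-1)\sum\bar f_k)$ is a supermartingale. Take $\sigma=\pm\alpha_0$ and use $e^\sigma-1\le\sigma+\sigma^2$. For every $z>0$, with probability at least $1-2e^{-z}$,

$$\Big|\sum f_k-\sum\bar f_k\Big|\le\alpha_0\sum\bar f_k+z/\alpha_0.$$

Apply this to $f_k=w_ke_k$ and to $f_k=w_kq_k$. Their conditional means sum to $nm$ and $n\hat m$. Also, the right side of (4) is at most $\alpha_0\sum w_k(e_k+q_k)+O(B/\alpha_0)$. So, with probability at least $1-4e^{-z}$,

$$|\hat m-m|\le3\alpha_0(\hat m+m)+O\Big(\frac{B+z}{\alpha_0n}\Big).$$

Use $\hat m\le m+|\hat m-m|$, rearrange, and integrate the tail. We obtain

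$$|\hat m-m|\le10\alpha_0m+\Delta_h(s,a),\qquad\|\Delta_h(s,a)\|_{L^2}=O\Big(\frac{B}{\alpha_0n}\Big), \tag{15}$$

where $\Delta_h(s,a)\ge0$.

**Step 2: propagation.** Let $\mathcal K_h$ be the transition kernel from $(S_{h-1},A_{h-1})$ to $(S_h,A_h)$ under $q$. At step $0$, use a single dummy pair with feature $X_1$. Then $\nu_h^q=\nu_{h-1}^q\mathcal K_h$ and $(\nu_{h-1}^\rho\mathcal K_h)(s,a)=\|\mu_h(s)\|\hat m$. With $\delta_h(s,a)=\|\mu_h(s)\|\Delta_h(s,a)$, (15) says that pointwise

$$|\nu_{h-1}^\rho\mathcal K_h-\nu_h^\rho|\le10\alpha_0\nu_h^\rho+\delta_h.$$

Put $\chi_h=(1+10\alpha_0)^h-1\le e^{\alpha/2}-1\le\alpha$. Put $\zeta_0=0$ and $\zeta_h=\zeta_{h-1}\mathcal K_h+2\delta_h$. The triangle inequality and induction on $h$ give

$$|\nu_h^q-\nu_h^\rho|\le\chi_h\nu_h^\rho+\zeta_h. \tag{16}$$

This holds for every realization of the stored episodes, so dependence between the kernels is irrelevant. Kernels preserve total mass. By Minkowski's inequality, (2) and (15), the total mass $|\zeta_h|$ satisfies

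$$\big\||\zeta_h|\big\|_{L^2}=O\Big(\frac{H^2KLB}{\alpha n}\Big). \tag{17}$$

Equations (16) and (17) prove (8).

**Step 3: comparison with the implicit ASP.** Let $p_k=p_h(a\mid O_h^{(k)},s)$ and $V=\mathbb E[w_1/p_1]$. Then $W_h^\rho(s,a)=\|\mu_h(s)\|V$. We may assume $V<\infty$. With $c=1+5\varepsilon$,

$$\frac{2}{q_k}\le\frac{p_k}{c\,q_k^2}+\frac{c}{p_k}.$$

Condition on the earlier stored episodes and on $O_h^{(k)}$. This fixes $w_k$ and $q_k$, and $e_k$ has conditional mean $p_k$. Multiply the inequality by $w_k$, sum, take expectations and apply (5):

$$2\,\mathbb ET\le\frac1c\,\mathbb E\sum_k\frac{w_ke_k}{q_k^2}+cnV\le\mathbb ET+O(B)+cnV.$$

Since $T\le n/\gamma_0$ is bounded,

$$\mathbb ET/n\le(1+5\varepsilon)V+O(B/n). \tag{18}$$

**Step 4: second moments under $q$.** By convexity, $1/\bar Q\le n^{-1}\sum_k1/Q_k$. As $x_k$ is independent of $Q_k$, this gives $\mathbb E\,\mathbb E_X[w/\bar Q]\le\mathbb ET/n$. By (6) and $w^2\le w$, it also gives $w(x)/\bar Q(x)\le(T+O(B))^{1/2}$ for every possible feature $x$.

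Apply (16) at step $h-1$ with $\alpha=\varepsilon$:

$$\begin{aligned}
\frac{W_h^q(s,a)}{\|\mu_h(s)\|}&\le(1+\varepsilon)\,\mathbb E_X[w/\bar Q]+|\zeta_{h-1}|\,(T+O(B))^{1/2}\\
&\le(1+\varepsilon)\,\mathbb E_X[w/\bar Q]+\frac{\varepsilon(T+O(B))}{n}+\frac{n|\zeta_{h-1}|^2}{4\varepsilon}.
\end{aligned}$$

Take expectations and use (17), (18) and $(1+2\varepsilon)(1+5\varepsilon)\le1+9\varepsilon$. Then

$$\mathbb EW_h^q(s,a)\le(1+9\varepsilon)W_h^\rho(s,a)+\|\mu_h(s)\|\;O\Big(\frac{H^4K^2L^2B^2}{\varepsilon^3n}\Big).$$

Multiplying by $g(s,a)$ and summing proves (9). ∎

### B.3 Proof of Theorem 2

The learning episodes have the same law as a run of the base algorithm alone. Let $R_\ell$ be their expected regret in epoch $\ell$. Given the learning data, the replay episodes are i.i.d. from the average $\bar\rho$ of that epoch's $\rho_i$. Their total expected regret is at most $\varepsilon R_\ell+H$.

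Apply (8) with $\alpha=\varepsilon$ and $g=\mathrm{gap}_h/H$. By (3), each explicit episode has expected regret at most

$$2^{-\ell}\big((1+\varepsilon)R_\ell+H^2\beta/\varepsilon^2\big).$$

Rounding up their number costs at most $H$. The whole epoch therefore costs at most

$$(1+\varepsilon)(1+r)R_\ell+2H+rH^2\beta/\varepsilon^2.$$

At most $1+\log_2t$ epochs have finished their learning phase. An unfinished learning phase contributes only its own regret. Summing proves the first claim.

For the second claim, the implicit ASP of $\bar\rho$ is the conditional mean, given $O_h$, of the implicit ASP of the selected $\rho_i$. Jensen's inequality gives $W_h^{\bar\rho}\le2^{-\ell}\sum_iW_h^{\rho_i}$. Now apply (9). ∎

### B.4 Proof of Theorem 3

Notation in this subsection is separate from that above. Some states offer a single action, like decision times at which a participant is unavailable.

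**Lemma 1 (RLSVI samples from circuits).** *Let $\mathcal C:\{0,1\}^t\to\{0,1\}^m$ be a Boolean circuit of fan-in two and depth $D_0$, and let $\delta_0\in(0,1)$. In time $\mathrm{poly}(|\mathcal C|,2^{D_0},1/\delta_0)$ one can construct a zero-reward tabular MDP with at most two actions per state, states $s_1,\dots,s_m$, and a number $N$ bounded by such a polynomial, with the following property. For $i$ uniform on $\{1,\dots,N\}$, there is a uniform $U\in\{0,1\}^t$, independent of $(i,\mathcal D_i)$, such that with probability at least $1-\delta_0$, episode $i$ of RLSVI visits $s_1,\dots,s_m$ and takes the actions $\mathcal C(U)$.*

*Proof.* **A real circuit.** For real inputs $G_1,\dots,G_t$, put $u=\min_j|G_j|$ and $U_j=\mathbb 1\{G_j>0\}$. Then $\max(-u,\min(G_j,u))=u\,\mathrm{sign}(G_j)$. On $\{-u,u\}$, the operations max, min and negation act as OR, AND and NOT.

Hence a circuit of binary max gates and negations, of depth $D=D_0+O(\log2t)$, outputs $u(2\mathcal C(U)_h-1)$ for $h\le m$. Make it layered by inserting gates $\max(f,f)$.

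**The MDP.** Represent each wire $f$ by two states $f^+,f^-$ in one layer. Negation swaps them. The outputs occupy layer $m+1$, and the inputs occupy layer $m+D+1$. Let $\omega=\delta_0/(4(m+D))$.

- Each of the $2t$ input states starts its own *corridor*: a deterministic path of $J$ single-action states that ends the episode.
- For a gate $v=\max(f,g)$, the state $v^+$ has two actions. One moves to $f^+$ or $g^-$, and the other to $g^+$ or $f^-$. The state $v^-$ has one action, which moves to $f^-$ or $g^-$. Each choice between two successors is a fair coin.
- The initial state is $s_1$. Action $1$ at $s_h$ enters, with probability $\omega$, a single-action path to the positive state of output $h$. Action $0$ does the same for the negative state. Otherwise the next state is $s_{h+1}$, where $s_{m+1}$ is any fixed state of layer $m+1$.
- Finally, with probability $\omega$, each transition out of layers $1,\dots,m+D$ is replaced by a move to a uniform state of the next layer.

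Call layers $1,\dots,m+D+1$ the *core*, and let $S$ be the number of its states. For a large constant $C$, set

$$b=\lceil CS^22^D/(\omega\delta_0)\rceil,\qquad J=b^8,\qquad N=4b^{12},\qquad\tau=\sqrt{J/N}=1/(2b^2).$$

For a pair $(s,a)$ visited $n$ times, RLSVI computes

$$Q(s,a)=\hat P_{s,a}V+\frac{\xi_{s,a}}{\sqrt{n+1}},\qquad V(s)=\max_aQ(s,a).$$

Here $\hat P_{s,a}$ is the vector of transition counts divided by $n+1$, and the $\xi_{s,a}$ are independent standard Gaussians.

Let $G_j$ be the difference of $V$ at the two states of input $j$. Given $(i,\mathcal D_i)$, these are independent centered Gaussians. So $U$ is uniform and independent of $(i,\mathcal D_i)$.

**Ideal values.** Define $Q^\circ,V^\circ$ on the core by exact Bellman backups, starting from the sampled $V$ at the input states. The uniform moves multiply differences within a layer by $1-\omega$. A gate thus turns value differences $f,g$ into $(1-\omega)\max(f,g)/2$. Since $(1-\omega)^{m+D}\ge1/2$, the ideal greedy action at $s_h$ is $\mathcal C(U)_h$, and it wins by at least

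$$\omega2^{-D-1}u. \tag{19}$$

**Four likely events.** Call a core pair *scarce* if it has fewer than $N/b$ visits before episode $i$. Put $\tilde Q(s,a)=P_{s,a}V$.

1. *Every core pair has $\|\hat P_{s,a}-P_{s,a}\|_1\le b/\sqrt{n+1}$.* Apply Hoeffding's inequality to the successive transitions from each pair, with a union bound over pairs, successors and $n\le N$. Except with probability $4S^2Ne^{-2b}=O(1/b)$, every transition count is within $\sqrt{bn}$ of its mean. The claim follows from $S\sqrt b+1\le b$.

2. *No scarce pair is greedy.* Under any plan, each core state is visited with probability at least $\omega/S$. A pair is visited at most $2N/b$ times while scarce. Averaging over $i$, it is both scarce and greedy with probability at most $2S/(\omega b)$. A union bound gives failure probability $O(S^2/(\omega b))$. On this event, no input state has a scarce action.

3. *All core pairs have $|\xi_{s,a}|\le b$, all input states have $|V|\le b\tau$, and $u\ge\tau/b$.* Consider a corridor with $n\ge N/b\ge J$ visits. The value at its first state has variance
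$$\frac1{n+1}\sum_{l=0}^{J-1}\Big(\frac n{n+1}\Big)^{2l}\in[\tau^2/e^2,\;b\tau^2].$$
Chebyshev's inequality and the bound on the Gaussian density show that event 2 holds and event 3 fails with probability $O(S/b)$.

4. *There is no scarce pair $(s,a)$, with other action $a'$, for which the bound in event 1 holds, $|V|\le2b\tau$ on the next layer, and $\tilde Q(s,a)>Q(s,a')$.* These conditions do not involve $\xi_{s,a}$. They imply $|\hat P_{s,a}V-\tilde Q(s,a)|\le1/\sqrt{n+1}$, so $a$ is greedy whenever $\xi_{s,a}\ge1$. That has probability more than $1/7$. The failure probability is therefore at most seven times the bound for event 2.

For large $C$, all four events hold with probability at least $1-\delta_0/2$. Assume that they do.

**Accuracy.** Put $\Delta=2\tau b^{-5/2}$. We show by backward induction that $|V-V^\circ|$ grows by at most $\Delta$ per layer. Since $|V^\circ|\le b\tau$ and $S\Delta\le b\tau$, the induction hypothesis gives $|V|\le2b\tau$ on the next layer. A pair that is not scarce then satisfies

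$$|Q(s,a)-\tilde Q(s,a)|\le(1+b)\sqrt{b/N}\le\Delta.$$

The greedy pair is not scarce, and event 4 gives $\tilde Q(s,a)\le V(s)$ for every scarce pair. Hence $|V(s)-\max_a\tilde Q(s,a)|\le\Delta$, which completes the induction.

It follows that RLSVI's greedy action is within $2S\Delta$ of optimal for $Q^\circ$. This is less than (19), because $u\ge\tau/b$ and $b^{3/2}>8S2^D/\omega$. So RLSVI chooses $\mathcal C(U)_h$ at every $s_h$. The episode leaves $s_1,\dots,s_m$ with probability at most $2m\omega\le\delta_0/2$. ∎

*Proof of Theorem 3.* Let $\mathcal C$ take a bit $e$ and a $2\kappa$-bit integer, and reduce the integer modulo $M$ to get $z$. It outputs

$$(c,e,z),\qquad c=z^2y^e\bmod M,$$

with $c$ and $z$ written in $\kappa$ bits. Integer multiplication and division have polynomial-time constructible circuits of logarithmic depth (Beame et al., 1986). Apply Lemma 1 with $\delta_0=1/\kappa$, and put $h^*=\kappa+1$ and $A=A_{i,h^*}$. The law of $z$ is within $o(1)$ of uniform on $\mathbb Z_M^*$.

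The reductions below simulate RLSVI in finite precision. Each sampled value has conditional density at most $\sqrt N$. Polynomially many bits therefore reproduce all comparisons, and the parameters to any fixed polynomial number of bits, except with probability $o(1)$.

**The implicit ASP.** Consider the ideal experiment in which $z$ is exactly uniform on $\mathbb Z_M^*$ and the episode always visits $s_1,\dots,s_m$ with actions $(c,e,z)$. If $y$ is a square, then $c$ is independent of $e$, and the conditional probability of $A=1$ is $1/2$. Otherwise $c$ determines $e$, and that probability equals $A$.

If two joint laws of a history and a bit are within total variation distance $\delta'$, their conditional probabilities of the bit differ by at most $4\delta'$ in expectation. By Lemma 1,

$$\mathbb E\big[|p-\tfrac12|\;\big|\;y\text{ square}\big]=o(1),\qquad\mathbb E\big[|p-A|\;\big|\;y\text{ nonsquare}\big]=o(1).$$

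**Part (a).** We may assume $\hat p\in[0,1]$. Let $\epsilon_1$ and $\epsilon_2$ be its mean errors on squares and nonsquares. Given $(M,y)$, simulate the study and accept with probability $|\hat p-A|$. Squares are accepted with probability at least $\frac12-\epsilon_1-o(1)$, and nonsquares with probability at most $\epsilon_2+o(1)$. The assumption forces $\epsilon_1+\epsilon_2\ge\frac12-o(1)$, which proves (a).

**Part (b).** Call an episode *valid* if it visits $s_1,\dots,s_m$ and its actions there spell $(c,e,z)$ with $z\in\mathbb Z_M^*$ and $c=z^2y^e \bmod M$. RLSVI's episode is valid with probability $1-o(1)$. So the agent's episode is invalid with probability at most $\delta+o(1)$.

Freeze the agent and the environment just before the action at step $h^*$ is drawn. We may take the agent's memory to include the history, so $c$ is now fixed. Let $f_e$ be the conditional probability of completing a valid episode with bit $e$. Then $f_1\le q$ and $f_0\le1-q$, and

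$$q(1-q)\le f_0f_1+(q-f_1)+(1-q-f_0).$$

The last two terms sum to the conditional probability of an invalid episode.

Now run two independent continuations from the frozen point. With probability $\mathbb E[f_0f_1]$, the first is valid with $e=0$ and the second is valid with $e=1$. Then $z_0^2=z_1^2y$, so $z_0/z_1$ is a square root of $y$ modulo $M$. This can never happen for a nonsquare. The assumption therefore gives $\mathbb E[f_0f_1]=o(1)$, which proves (b). ∎
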